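\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathsf{d}_{KL}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Kick}{\mathsf{Kick}}
\newcommand{\Relax}{\mathsf{Relax}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\ba}{\mathbf{a}}

\title{Hiding Edges by Scheduling: A Sharp Threshold at Dobrushin's Condition
for Learning Ising Models from Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitonde and Mossel showed that an $n$-site Ising model of bounded width can be
learned from block dynamics after about $\log n$ updates per site, if the order
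of updates is suitably balanced. We ask what happens for an arbitrary order that
is fixed in advance. We measure time in \emph{rounds}, during each of which every
site is updated at least once. The answer changes abruptly at width one.
\begin{enumerate}
\item If the width is at most $1$, then logistic regression recovers the
couplings from $O(\log n)$ rounds of any schedule. This is optimal.
\item At every fixed width above $1$, the worst-case number of rounds needed for
small constant accuracy is $\exp(\Theta(\sqrt d))\log n$ for models of degree
$d\le n/\log^5n$, and $\exp(n^{1/2-o(1)})$ with no degree bound. The lower bound
is information-theoretic and uses a periodic single-site schedule.
\item If no site is updated more than $K$ times per round, then $O(nK\log n)$
rounds suffice at every fixed width, where the earlier analysis is exponential
in $K$. Above width $1$, already for polylogarithmic $K$, one needs
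$n/\mathsf{polylog}(n)$ rounds.
\end{enumerate}
The lower bounds build a Maxwell's demon inside the Ising model and operate it
through the order of the updates alone.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of an Ising model from one trajectory of a Gibbs
sampler. For a symmetric matrix $A$ with zero diagonal and a vector $h$, the model
is the distribution on $\{-1,1\}^n$ given by
\[
\mu(x)\propto\exp\Big(\tfrac12x^TAx+h^Tx\Big).
\]
The \emph{width} of site $i$ is $\|A_i\|_1+|h_i|$, and the width of the model is
the maximum over sites. The \emph{degree} is the largest number of nonzero entries
in a row of $A$. At width $\lambda$, the entries of $A$ can be estimated to constant
accuracy from $e^{O(\lambda)}\log n$ independent samples \cite{KM17,WSD19}, which
is essentially optimal \cite{SW12}.

Following work on Glauber dynamics by Bresler, Gamarnik and Shah \cite{BGS18},
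Gaitonde and Mossel \cite{GM23} considered general \emph{sequential block
dynamics}. A schedule $S_1,S_2,\ldots\subseteq[n]$ is chosen without looking at the
spins, and at time $t$ the spins in $S_t$ are resampled from $\mu$ given all the
others. They proved that $\tilde O(\log n)$ updates per site suffice, from any
initial configuration, for symmetric random schedules and for round robin. Their
argument needs a balance condition. If a neighbor of $j$ can be updated $K$ times
between an update of $j$ and the next update of $i$, it loses a factor
$e^{O(K\lambda)}$ in estimating $A_{ij}$.

One might expect this condition to be an artifact of the proof. Every update is
honest, every update injects fresh randomness, and the learner sees everything.

\begin{question}\label{q:main}
Is it enough that every site keeps being updated? Or can the order of the updates,
fixed in advance, hide an edge from the learner?
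\end{question}

We show that the order can hide an edge if and only if the width is allowed to
exceed $1$, the value in Dobrushin's uniqueness condition. Gaitonde and Mossel
point out that known learning guarantees vary smoothly with the width, and so seem
unrelated to that condition. For arbitrary schedules, it is the exact location of
a jump from logarithmic to stretched-exponential sample complexity.

\subsection{Our Results}

A schedule has $R$ \emph{rounds} if it is divided into $R$ consecutive segments,
each of which updates every site. Its \emph{load} is the largest number of updates
of one site in one round. We take schedules to be deterministic; the upper bounds
extend to the random schedules of \cite{GM23} by conditioning.

\begin{defn}
Fix $\lambda,\eps>0$. Let $R^*(n,d,K)$ be the least $R$ with the following property.
For every schedule with $R$ rounds and load at most $K$, some estimator that sees
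the schedule and the whole trajectory achieves
$\max_{i,j}|\widehat A_{ij}-A_{ij}|\le\eps$ with probability at least $2/3$, for
every model of width at most $\lambda$ and degree at most $d$ and every initial
configuration. The values $d=n$ and $K=\infty$ impose no restriction.
\end{defn}

In the next two theorems, $\lambda$ is fixed, $\eps$ is any fixed number below
some $\eps_0(\lambda)>0$, and constants may depend on both.

\begin{thm}[Theorems \ref{thm:upper} and \ref{thm:long}]\label{thm:main}
If $\lambda\le1$, then $R^*(n,d,\infty)=\Theta(\log n)$ for all $1\le d\le n$.
If $\lambda>1$, then
\[
R^*(n,d,\infty)=\exp\big(\Theta(\sqrt d)\big)\log n
\qquad\text{for } d_0(\lambda)\le d\le n/\log^5n,
\]
and $\exp(c\sqrt n/\log^{5/2}n)\le R^*(n,n,\infty)\le\exp(C\sqrt n)$.
\end{thm}

Thus the degree, which plays no role for independent samples once the width is
bounded, governs the problem above width $1$. The hard schedule updates one site at
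a time and repeats the same round over and over. That round is very long. The next
result shows that it has to be, and that the transition persists for short rounds.

\begin{thm}[Theorems \ref{thm:upper} and \ref{thm:short}]\label{thm:load}
For every $\lambda$ and $K$, we have $R^*(n,n,K)\le CnK\log n$. If $\lambda>1$ and
$K\ge\log^Cn$, then $R^*(n,n,K)\ge n/\log^Cn$.
\end{thm}

So for $\log^Cn\le K\le n^{o(1)}$ the answer is $\Theta(\log n)$ when $\lambda\le1$
and $n^{1\pm o(1)}$ when $\lambda>1$. All upper bounds are attained by node-wise
logistic regression on one sample per round. This is a convex program, except that
the bound in terms of $d<n$ uses a sparsity constraint and takes time $n^{O(d)}$.

\subsection{Other Related Work}

Subsequent work on learning from dynamics treats higher-order interactions
\cite{GMM24}, trajectories in which only the flips are observed \cite{GMM25}, and
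Gaussian models \cite{SWMM26}. In these papers the sites are selected at random.
Mixing under deterministic scans is well studied \cite{DGJ08,BR26}, but we know of no
earlier lower bound for learning that comes from the order of updates. Risteski and
Vuong \cite{RV26} found a computational threshold for a different task, learning to
sample. Our threshold is statistical.

Several ingredients have precedents. The argument for $\lambda\le1$ is Dobrushin's
coupling. Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMRRW24} used entropy
dissipation to prove local stationarity without mixing, and Jayakumar, Lokhov, Misra
and Vuffray \cite{JLMV24} showed that independent samples from a strongly metastable
law suffice for learning. Biasing each bit against a running sum appears in
\cite[Remark 5]{GMM24}, as an obstruction for abstract unpredictable sources. Using
the two phases of a gadget as a bit is standard in hardness of sampling
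\cite{Sly10,GKK24}. Clock-driven computation in symmetric networks appears in
\cite{Orp96}, and undoing a computation to avoid dissipation is due to Bennett
\cite{Ben73}. Finally, it is known that pairwise averaging can transport mass almost
without loss, as in a countercurrent heat exchanger \cite{Kom17,COK23,FR25}.
Lemma~\ref{lem:exchanger} is a form of this fact.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} fixes
notation. The upper bounds are in Section~\ref{sec:upper}. Section~\ref{sec:hide}
develops the tools shared by the two lower bounds, which are proved in
Sections~\ref{sec:short} and~\ref{sec:long}.

\section{Technical Overview}\label{sec:overview}

\noindent\textbf{Upper Bounds.}
Logistic regression for site $i$ always predicts well. It can miss the parameters
only if the configurations seen at updates of $i$ lie near a hyperplane. For
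$\lambda\le1$ this is impossible, because local statistics equilibrate in $O(1)$
rounds. For load $K$, moving a local statistic out of equilibrium costs
$\Omega(1/K)$ relative entropy in every round, and only $O(n)$ is available.
In general, the last updates of $s$ given sites form a Santha--Vazirani source,
and no such source stays within $e^{-C\sqrt s}$ of a hyperplane in mean square.

\medskip\noindent\textbf{Hiding an Edge.}
The last bound is tight: a controller that reads spins, and slightly biases later
ones, can make a linear form $\langle v,x\rangle$ in $s$ spins as small as
$e^{-c\sqrt s}$. Take two systems containing such controllers and update them in
turns. While one moves, the other rests at $\langle v,x\rangle\approx0$. The
interaction $\langle v,x\rangle\langle v,x'\rangle$ is then almost never felt.

\medskip\noindent\textbf{Building the Controller.}
The schedule cannot see the spins, so the controller must be part of the model.
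Above width $1$, a Curie--Weiss cluster stores a bit. Weak couplings between large
clusters act as strong couplings between the bits, so we can build circuits. A first
controller spends stored free energy on each gate and runs for
$n/\mathsf{polylog}(n)$ rounds.

\medskip\noindent\textbf{Running Without Fuel.}
To last longer, the controller must be nearly reversible. We design a memory with
exponentially many states in which the schedule can equilibrate one chosen pair of
states and leave the others alone. Countercurrent exchange then moves probability
between sets of states. It also measures: mass travels at a speed set by the Gibbs
weights, which depend on the spins being read. The resulting schedule carries one set
onto another of the same measure, so running it backwards resets the controller.

\section{Preliminaries and Notation}\label{sec:prelim}

From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $\lambda$.
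Distances between laws are in total variation. A \emph{sweep} of a set of sites
updates them one at a time in a fixed order. Every block update is an orthogonal
projection in $L^2(\mu)$ and preserves $\mu$. If $i\in S_t$, then
\begin{equation}\label{eq:cond}
\E[X_{t,i}\mid X_0,\ldots,X_{t-1},X_{t,-i}]=\tanh(\langle A_i,X_t\rangle+h_i).
\end{equation}
In particular, each value of $X_{t,i}$ has conditional probability at least
$\rho_0=(1-\tanh\lambda)/2$.

We use the following \emph{thinned} form of the regression in \cite{WSD19,GM23}.
Fix a site $i$ and let $\tau_r$ be its first update time in round $r$. Let
$Y_r=X_{\tau_r,i}$, and let $Z_r$ be $X_{\tau_r}$ with coordinate $i$ replaced by $1$.
Let $\theta^*$ be $A_i$ with coordinate $i$ replaced by $h_i$. Compute
\begin{equation}\label{eq:lr}
\widehat\theta\in\arg\min_{\|\theta\|_1\le\lambda}L(\theta),\qquad
L(\theta)=\frac1R\sum_{r=1}^R\log\big(1+e^{-2Y_r\langle\theta,Z_r\rangle}\big),
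\end{equation}
and set $\widehat A_{ij}=\widehat\theta_j$ for $j\ne i$. The \emph{$d$-sparse} version
also requires $\theta_{-i}$ to have at most $d$ nonzero entries.

\section{Learning from Arbitrary Schedules}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let $\eps,\delta\in(0,1/2)$. Consider a model of width at most $\lambda$, any initial
configuration, and any schedule with
$R\ge C\,\Gamma\,\eps^{-4}\log(n/\delta)$ rounds. Then
$\max_{i,j}|\widehat A_{ij}-A_{ij}|\le\eps$ with probability at least $1-\delta$ in each
of these cases:
\begin{enumerate}
\item[(a)] $\lambda\le1$ and $\Gamma=1$;
\item[(b)] the load is at most $K$ and $\Gamma=nK$;
\item[(c)] the degree is at most $d$, the regression is $d$-sparse, and
$\Gamma=e^{C\sqrt d}$.
\end{enumerate}
\end{thm}

Fix $i$ and put $u=\widehat\theta-\theta^*$, so that $\|u\|_1\le2\lambda$. The proof
uses two events, each of probability at least $1-\delta/(2n)$, and ends with a union
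bound over $i$.

First, by \eqref{eq:cond}, each coordinate of $\nabla L(\theta^*)$ is an average of
martingale differences bounded by $2$. Azuma's inequality gives
$\|\nabla L(\theta^*)\|_\infty\le C\sqrt{\log(n/\delta)/R}$. On the $\ell_1$ ball, the
Hessian of $L$ dominates $\cosh^{-2}(\lambda)\frac1R\sum_rZ_rZ_r^T$. Since
$L(\widehat\theta)\le L(\theta^*)$, Taylor's theorem yields
\begin{equation}\label{eq:pred}
\frac1R\sum_{r=1}^R\langle u,Z_r\rangle^2\le C\sqrt{\log(n/\delta)/R}.
\end{equation}

Second, group the rounds into $\lfloor R/\ell\rfloor$ \emph{windows} of $\ell\le R$ rounds,
discarding the remainder. Take any $n^2$ statistics of a window, each bounded by $2$.
By Azuma's inequality, the average of each statistic over the windows is within
\begin{equation}\label{eq:window}
C\sqrt{\ell\log(n/\delta)/R}
\end{equation}
of the average of its conditional means given the state at the start of each window.

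\subsection{Local Equilibrium}

For $j\ne i$ let $\varphi_j(x)=x_j-\tanh(\langle A_j,x\rangle+h_j)$. Put
$f_{ji}=\varphi_j$, and $f_{jk}(x)=\varphi_j(x)x_k$ for $k\notin\{i,j\}$. By
\eqref{eq:cond}, each such $f$ has mean zero immediately after an update of a block
containing $j$, and in particular under $\mu$. Let $\osc_l$ be the largest change in $f$
caused by flipping site $l$, and let $\osc(S)=\sum_{l\in S}\osc_l$. Then
$\osc([n])\le C_0:=6+2\lambda$.

\begin{proposition}\label{prop:local}
In cases (a) and (b), for any window of $\ell$ rounds, any state at its start, and any
$f=f_{jk}$, we have $\frac1\ell\sum_{r=1}^\ell|\E f(X_{\tau_r})|\le C\sqrt{\Gamma/\ell}$.
\end{proposition}

\begin{proof}
(a) We couple $X$ with a stationary copy $X'$. To update a block $S$, fix both
configurations outside $S$. Consider the chain on pairs that picks a uniform site of $S$
and updates it in both copies with an optimal coupling, and draw the new pair from a
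stationary law of this chain. The marginals are the two required conditional laws.

Let $p_l$ be the probability of disagreement at $l$ after the update. For $l\in S$,
stationarity shows that $p_l$ is half the expected absolute difference of the two
conditional means at $l$. The inequality
$\frac12|\tanh a-\tanh a'|\le\tanh(|a-a'|/2)$ and Jensen's inequality give
\[
p_l\le\tanh\Big(\sum_k|A_{lk}|p_k\Big)\le\tanh\big(\max_kp_k\big).
\]
Hence a positive maximum is not attained in $S$, and $p=\max_kp_k$ never increases.
It follows that one round takes $p$ to at most $\tanh p$. Since
$\tanh(p)^{-2}\ge p^{-2}+1/2$ on $(0,1]$, we have $p\le\sqrt{2/r}$ throughout round $r$.
Thus $|\E f(X_{\tau_r})|\le C_0\sqrt{2/r}$, and we sum over $r$.

(b) Let $\nu_t$ be the law at time $t$ of the window. The chain rule for relative
entropy gives
\[
\Delta_t:=\KL(\nu_{t-1},\mu)-\KL(\nu_t,\mu)=\KL(\nu_{t-1},\nu_t).
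\]
Since $\min_x\mu(x)\ge2^{-n}e^{-2\lambda n}$, we have $\sum_t\Delta_t\le Cn$. The laws
$\nu_{t-1}$ and $\nu_t$ agree outside $S_t$. Subtracting from $f$ its minimum over the spins
in $S_t$ and applying Pinsker's inequality, we get
$|\nu_tf-\nu_{t-1}f|\le\osc(S_t)\sqrt{\Delta_t}$.

For $r\ge2$, site $j$ is updated at some time $s$ in round $r-1$, and $\nu_sf=0$.
With sums over rounds $r-1$ and $r$, we have
$\sum_t\osc(S_t)^2\le C_0\sum_t\osc(S_t)\le2KC_0^2$, and therefore
\[
|\nu_{\tau_r}f|\le C_0\Big(2K\sum_{t\text{ in rounds }r-1,\,r}\Delta_t\Big)^{1/2}.
\]
By Cauchy--Schwarz these terms sum to at most $C\sqrt{nK\ell}$. Round $1$ contributes
at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a),(b)]
Take $\ell=\lceil C\Gamma/\eps^2\rceil$, and let $\widehat\E$ be the average over the samples
in complete windows. These are at least half of all samples. By
Proposition~\ref{prop:local} and \eqref{eq:window}, $|\widehat\E f_{jk}|\le c\eps$ for all
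$j,k$. By \eqref{eq:pred}, $\widehat\E\langle u,Z\rangle^2\le(c\eps)^2$. Here $c$ is as small
as we like if the constants $C$ are large. Since $\varphi_j(x)x_j\ge2\rho_0$ for all $x$,
\[
2\rho_0|u_j|\le\big|\widehat\E[\varphi_j\langle u,Z\rangle]\big|
+\sum_{k\ne j}|u_k|\,|\widehat\E f_{jk}|\le(2+2\lambda)c\eps.\qedhere
\]
\end{proof}

\subsection{A Bound for All Widths and Loads}

\begin{lem}\label{lem:sv}
Let $U_1,\ldots,U_s$ be random signs, each of which takes either value with probability at
least $\rho_0$ given the earlier ones. For all $a\in\mathbb R$ and $w\in\mathbb R^s$,
\[
\E\Big(a+\sum_kw_kU_k\Big)^2\ge(\rho_0/9)^{\lceil\sqrt s\rceil}\|w\|_1^2.
\]
\end{lem}

\begin{proof}
Let $t=\lceil\sqrt s\rceil$ and split the indices into $t$ consecutive groups of size at most
$t$. Let $T_q$ be the sum of $|w_k|$ over groups $q,\ldots,t$, with $T_{t+1}=0$. Take the first
$q$ with $T_{q+1}\le T_q/3$. Then $T_q\ge3^{1-t}\|w\|_1$. With probability at least $\rho_0^t$,
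all nonzero terms in group $q$ have the sign of the sum preceding that group, including $a$
(either sign will do if this sum is zero). The whole sum then has absolute value at least
$T_q-2T_{q+1}\ge3^{-t}\|w\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Use windows of two rounds. By the second sample $Z$ of a window, every site has been updated
within the window. List any $2d$ or fewer sites in the order of their last updates, breaking
ties arbitrarily. By \eqref{eq:cond}, their values satisfy the hypothesis of
Lemma~\ref{lem:sv}. So the conditional mean $\Sigma$ of $ZZ^T$ satisfies
$w^T\Sigma w\ge e^{-C\sqrt d}\|w_{-i}\|_1^2$ for all $w$ with $w_{-i}$ being $2d$-sparse.
Apply \eqref{eq:window} to the entries of $ZZ^T$, take $w=u$, and use \eqref{eq:pred}. This gives
$e^{-C\sqrt d}\|u_{-i}\|_1^2\le C\sqrt{\log(n/\delta)/R}$, as required.
\end{proof}

\section{Hiding an Edge}\label{sec:hide}

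For the rest of the paper fix $\lambda>1$. Let $\beta=(1+\lambda)/2$ and let $m_*>0$ solve
$m_*=\tanh(\beta m_*)$. Strict concavity gives $\beta(1-m_*^2)<1$. Put
\[
\eta=m_*/4,\qquad b=\tanh\eta,\qquad\eps_0=b^2/20,
\]
and assume $\eps\le\eps_0$.

\subsection{From Feedback to Lower Bounds}

Let $g$ be a large integer and $G=40g$. Our models contain \emph{light spins}
$x=(x^0,\ldots,x^G)$. Group $x^0$ is a single spin and each other group has $g$ spins. Write
$a_k$ and $\bar x^k$ for the sum and the average of group $k$. Define $v$ and $\xi$ by
\[
\langle v,x\rangle=b\,\bar x^0+\sum_{k=1}^G(3/4)^k\bar x^k,\qquad\xi=2^{-16g}.
\]
Then $\|v\|_1\le4$ and $\|v\|_\infty\le1$. The \emph{prescribed sign} $p_k$ is $-1$ if groups
$0,\ldots,k-1$ make a positive total contribution to $\langle v,x\rangle$, and $+1$ otherwise.
Group $k\ge1$ \emph{obeys} if $p_k\bar x^k\in[b/2,3b/2]$.

\begin{lem}\label{lem:feedback}
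If groups $1,\ldots,G$ obey, then $|\langle v,x\rangle|\le\xi$.
\end{lem}

\begin{proof}
Let $\zeta_k$ be $(4/3)^k$ times the contribution of groups $0,\ldots,k$. Then $|\zeta_0|=b$ and
$\zeta_k=\frac43\zeta_{k-1}+\bar x^k$, where the two terms have opposite signs. By induction
$|\zeta_k|\le3b/2$. Finally, $3b/2<1$ and $(3/4)^{40}<2^{-16}$.
\end{proof}

\begin{defn}
An \emph{$(R,T,\alpha)$-cloak} consists of an Ising model, an initial law and a schedule with $R$
rounds, subject to the following conditions. The model has width at most $\lambda$ and contains
the light spins, each with width at most $1/4$. Each light spin is updated at most $T$ times in
total. With probability at least $\alpha$, the bound $|\langle v,x\rangle|\le\xi$ holds at time
$0$ and at the end of every round.
\end{defn}

\begin{lem}\label{lem:reduction}
Suppose an $(R,T,\alpha)$-cloak has $N$ sites, degree $d'$ and load $K$. If
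$\lfloor n/2N\rfloor\,\alpha^2e^{-2\xi T}\ge0.9$, then $R^*(n,d'+40g^2+1,K)>R$.
\end{lem}

\begin{proof}
Take two independently initialized copies, with light spins $x$ and $x'$. A joint round is a
round of the first copy followed by a round of the second. Let $P_0$ be the law of the
trajectory. Let $P_1$ be its law, with the same initialization and schedule, after
$\frac18\langle v,x\rangle\langle v,x'\rangle$ is added to the Hamiltonian. Light spins then have
width at most $3/4$, and the coupling between $x^0$ and $x'^0$ changes from $0$ to $b^2/8>2\eps$.

With $P_0$-probability at least $\alpha^2$, both copies satisfy the cloak's bound whenever they
are idle. Along such a trajectory, the added term acts on an updated block $S$ as an external
field of $\ell_1$ norm at most $\xi\|v_S\|_1/8$. It therefore multiplies the probability of that
transition by at least $e^{-\xi\|v_S\|_1/4}$. The norms $\|v_S\|_1$ sum to at most $8T$, so
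\[
\omega:=\sum_{\text{trajectories}}\min(P_0,P_1)\ge\alpha^2e^{-2\xi T}.
\]

Now take $q=\lfloor n/2N\rfloor$ independent such pairs, and perturb each with probability $1/2$.
Pad with isolated sites, and update the pairs and the isolated sites in turn. An $\eps$-accurate
estimate reveals exactly which pairs were perturbed. The Bayes probability of finding this set is
$(1-\omega/2)^q\le e^{-0.45}<2/3$.
\end{proof}

The last paragraph also gives the familiar bound $R^*=\Omega(\log n)$ at any width $\lambda>2\eps$,
which Theorem~\ref{thm:main} uses for $\lambda\le1$. Take $S_t=[n]$ and $\lfloor n/2\rfloor$ disjoint
pairs of sites with coupling $0$ or $\lambda$, so that $\omega\ge e^{-2\lambda R}$.

\subsection{Simulating Strong Couplings}

A \emph{blueprint} is a multilinear quadratic polynomial $Q(s,x)$ in \emph{heavy variables}
$s_u\in\{-1,1\}$ and the light spins. Light spins occur only in terms $s_ux_i$. The absolute
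coefficients of the terms containing any one variable sum to at most $\eta$ if it is light, and to at
most $W$ if it is heavy, where $W\ge1$ may be large.

For odd $m$, the \emph{lift} of $Q$ replaces each $s_u$ by a cluster of $m$ sites with average
$\bar\sigma_u$. It is the Ising model $\mu$ with Hamiltonian
\[
\frac{\beta m}2\sum_u\bar\sigma_u^2+Q(\bar\sigma/m_*,x).
\]
We identify $s_u$ with the sign of $\bar\sigma_u$, and write $\pi(s,x)$ for the resulting marginal of
$\mu$. Let $N$ be the number of sites. For a tolerance $\kappa$ and a small constant
$c_0=c_0(\lambda)$, we require
\begin{equation}\label{eq:params}
\kappa\le c_0,\qquad W+\log N\le c_0\kappa^2m.
\end{equation}
Cluster sites then have width at most $\beta+W/(m_*^2m)\le\lambda$, and light spins have width at most
$1/4$. We use two basic schedules.
\begin{itemize}
\item $\Relax(F)$, for a set $F$ of light spins, performs $m$ sweeps of all sites outside $F$.
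\item $\Kick(u)$ updates cluster $u$ as a block, and then runs $\Relax(F)$ with $F$ the set of all
light spins.
\end{itemize}

\begin{lem}\label{lem:lift}
Under \eqref{eq:params}, the following hold with $\gamma=e^{-c\kappa^2m}$.
\begin{enumerate}
\item[(i)] Flipping a heavy variable changes $\log\pi-Q$ by $O(\kappa W)$. Flipping a light spin
changes it by $O(\kappa)$.
\item[(ii)] Let $\nu=\mu(\cdot\mid s,x_F)$. Then $\Relax(F)$ takes any law $\nu'\le M\nu$ to within
$M\gamma$ of $\nu$.
\item[(iii)] Let $s^u$ be $s$ with $u$ flipped. Then $\Kick(u)$ takes $\mu(\cdot\mid s,x)$ to within
$\gamma$ of $(1-q)\mu(\cdot\mid s,x)+q\,\mu(\cdot\mid s^u,x)$. The flip probabilities $q=q_u(s,x)$ are
reversible for $\pi$, and
\[
\log\frac q{1-q}=Q(s^u,x)-Q(s,x)+O(\kappa W).
\]
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{sec:appendix}. Errors in total variation add under composition. So, up to
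these errors, we may treat $(s,x)$ as a Markov chain in which \emph{a heavy variable changes only when
it is kicked}, even though its sites are updated all the time.

Below we write heavy variables as bits $(1+s_u)/2\in\{0,1\}$, and reduce squares using $w^2=w$.

\section{A Lower Bound with Short Rounds}\label{sec:short}

\begin{thm}\label{thm:short}
For large $n$ and all $d,K\ge\log^Cn$, we have $R^*(n,d,K)\ge n/\log^Cn$.
\end{thm}

\begin{proof}
Let $g=E=\lceil C_1\log n\rceil$, with $C_1$ large. We give a program for one round and then a
blueprint that runs it.

\medskip\noindent\textbf{The program.}
The program acts on one-bit registers, which include a register $r_i$ for each light spin $i$. It has
three kinds of instructions.
\begin{itemize}
\item \emph{Compute} sets $r\leftarrow\mathrm{NAND}(r',r'')$, where $r\notin\{r',r''\}$.
\item \emph{Read} $i$ resamples $r_i$ so that $2r_i-1=x_i$ with probability at least $1/2+c$.
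\item \emph{Write} $i$ resamples $x_i$ with mean within $b/4$ of $(2r_i-1)b$.
\end{itemize}
For $k=0,\ldots,G$, the program first computes $p_k$ from stored copies of the earlier groups. This is a
comparison of $O(g)$-bit integers, so it has a circuit of size $\mathsf{poly}(g)$. Then, for each $i$ in
group $k$, it sets $2r_i-1=p_k$, writes $i$, and stores the majority of $g$ reads of $i$.

The program has length $\mathsf{polylog}(n)$. By Azuma's inequality, each majority is correct and each
group obeys, except with probability $n^{-2}$ apiece. Lemma~\ref{lem:feedback} then gives
$|\langle v,x\rangle|\le\xi$ at the end of the round.

\medskip\noindent\textbf{The blueprint.}
Let $Q=E\,Q_0+\eta\sum_ix_i(2r_i-1)$. The heavy variables are the registers, one \emph{gate} $e$ for each
compute or read instruction of the program, the nodes of a complete binary tree of depth $H\le\log_2n$ with
root $w_0$, and two \emph{fuel bits} $f,f'$ for each leaf. The polynomial $Q_0$ is the sum of these terms:
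\[
\begin{array}{ll}
-r&\text{for each register,}\\
e(3-2r'-2r''+2r-6w_0)&\text{for each compute instruction,}\\
e(1+r_i-6w_0)&\text{for each read instruction,}\\
-(7+j)(w-w'-w'')^2&\text{for each node $w$ at depth $j<H$ with children $w',w''$,}\\
(7+H)\big(4f+4f'-(w-f+f')^2\big)&\text{for each leaf $w$.}
\end{array}
\]
Thus $W=\mathsf{polylog}(n)$. Take $\kappa=c/W$ with $c$ small, and take $m=\mathsf{polylog}(n)$ large enough
for \eqref{eq:params} and $\gamma\le n^{-2}$.

The \emph{gain} of a bit is the change in $Q_0$ when it goes from $0$ to $1$. By Lemma~\ref{lem:lift}(iii),
a kick sets a bit of positive gain to $1$ and a bit of negative gain to $0$, except with probability
$O(n^{-2})$. All heavy bits start at $0$. All gates and tree nodes will be $0$ between instructions.

\medskip\noindent\textbf{Resetting a gate.}
Suppose all gates other than $e$ are $0$, and choose a leaf not used before. Kick its bit $f$, which
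becomes $1$. Then kick the leaf and its ancestors from the bottom up. At depth $j\ge1$ the gain is
$(7+j)-(6+j)=1$, and at the root it is at least $7-6$. So all of them become $1$. Now $e$ has negative gain,
and we kick it to $0$. Next kick $f'$, which becomes $1$, and kick the same path from the bottom up again.
Each gain is now negative, so the path returns to $0$.

\medskip\noindent\textbf{Running the instructions.}
To compute, kick $r$, which has gain $-1$ and becomes $0$. Kick $e$, which becomes $\mathrm{NAND}(r',r'')$.
Kick $r$ again, which has gain $2e-1$ and copies $e$. Then reset $e$.

To read $i$, kick $e$, which becomes $1$. Now $r_i$ has gain $0$. Kicking it makes it $1$ with log-odds
$2\eta x_i+O(\kappa W)$, as required. Then reset $e$.

To write $i$, run $\Relax(F)$ with $F$ the set of all other light spins. By Lemma~\ref{lem:lift}(i), part (ii)
applies with $M=O(1)$, and the new mean of $x_i$ is $(2r_i-1)b+O(\kappa)$.

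\medskip\noindent\textbf{Parameters.}
Run the program $R+1$ times, and let the law after the first run be the initial law. Each run uses
$\mathsf{polylog}(n)$ leaves, so $N\le R\cdot\mathsf{polylog}(n)$. Each run updates every site, and the load
and degree are $\mathsf{polylog}(n)$. Take $R=\lceil n/\log^Cn\rceil$. Then $2N$, $T$ and the total number of
kicks and writes are at most $n$. We have a cloak with $\alpha=1-o(1)$ and $\xi T=o(1)$, so
Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{A Lower Bound with Long Rounds}\label{sec:long}

\begin{thm}\label{thm:long}
If $d_0(\lambda)\le d\le n/\log^5n$, then $R^*(n,d,\infty)\ge e^{c\sqrt d}\log n$. The bound is witnessed by a
single-site schedule whose rounds are all identical.
\end{thm}

We use the parameters
\[
\Lambda=2^g,\quad D=\lceil C_1g\log g\rceil,\quad E=C_2D,\quad\kappa=\frac1{C_3\log D},\quad
m\approx C_4E\log^3D,
\]
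where $m$ is odd, the constants $C_1,\ldots,C_4$ are chosen large in this order, and then $g$ is large.
Schedules in this section may use randomness that is independent of the spins. We remove it in
Proposition~\ref{prop:transport}.

\subsection{A Memory with Addressable States}

The memory has $D$ bits, indexed by $0\le\ell<D$. Bits $0,\ldots,G$ are \emph{probes} and the others are
\emph{labels}. Bit $\ell$ is held in two heavy variables $r_\ell,r'_\ell$, its \emph{rails}.

There is also a pointer, which occupies one of the following \emph{stations}: $\mathrm{home}$, $\mathrm{hub}$,
and, for each $\ell$, the five stations $(\ell,*)$ and $(\ell,a,i)$ with $a\in\{0,1\}$ and $i\in\{1,2\}$.
Arrange the stations as the leaves of a rooted tree with $O(D)$ nodes, bounded degree and depth $O(\log D)$, so
that the five stations of each bit are siblings. Each node $o$ has a heavy variable $t_o$. Define
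\begin{align*}
\mathrm{Pen}&=(t_{\mathrm{root}}-1)^2
+\sum_{o\text{ internal}}\Big(t_o-\sum_{o'\text{ child of }o}t_{o'}\Big)^2
+\sum_\ell(r_\ell-r'_\ell-t_{\ell,*})^2\\
&\qquad+\sum_{\ell,i}\big(t_{\ell,0,i}\,r_\ell+t_{\ell,1,i}(1-r'_\ell)\big),\\
Q&=E\,(t_{\mathrm{home}}-10\,\mathrm{Pen})+\eta\sum_{k=0}^Ga_k(r_k+r'_k-1).
\end{align*}
This is a blueprint with $W=O(E)$. Its lift has $N=O(g^2\log^5g)$ sites and degree $O(m)$, and
\eqref{eq:params} holds.

A heavy state is \emph{legal} if $\mathrm{Pen}=0$; otherwise $\mathrm{Pen}\ge1$. In a legal state, $t$ is the
indicator of the path from the root to one station, where we say the pointer is. The two rails of each bit
agree, except that $(r_\ell,r'_\ell)=(1,0)$ when the pointer is at $(\ell,*)$. The pointer can be at
$(\ell,a,i)$ only if bit $\ell$ equals $a$. Legal states with the pointer at home are \emph{words}, and we
identify them with strings $y\in\{0,1\}^D$.

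\begin{lem}\label{lem:weights}
The weights $\pi$ have the following properties.
\begin{enumerate}
\item[(i)] For a word $y$, the weight $\pi(y,x)$ depends only on the probes and the group sums. It is unchanged
if we flip probe $k$ and negate $x^k$.
\item[(ii)] Increasing $a_k$ by $2$ multiplies $\pi(y,x)$ by $\exp(2\eta(2y_k-1)+O(\kappa))$. Flipping one probe
changes $\pi(y,x)$ by a factor of at most $\Lambda$.
\item[(iii)] Suppose two heavy states differ only on two root-to-leaf paths and at most one rail. For every $x$,
their values of $\log\pi-E(t_{\mathrm{home}}-10\,\mathrm{Pen})$ differ by at most $E/10$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the map that sends $(r_\ell,r'_\ell)$ to $(1-r'_\ell,1-r_\ell)$, swaps $t_{\ell,0,i}$ with $t_{\ell,1,i}$
for both $i$, and negates $x^\ell$ if $\ell$ is a probe. In $\pm1$ variables it is a signed permutation that
preserves $Q$, so it induces an exact symmetry of the lift. So does any permutation within a group. This proves (i).

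The first claim in (ii) is Lemma~\ref{lem:lift}(i). The second follows from it and (i), since negating a group takes
at most $g$ flips and $2\eta\le1/2<\log2$. In (iii), Lemma~\ref{lem:lift}(i) bounds the difference by
$O(\kappa W\log D)+\eta g\le E/10$.
\end{proof}

Call two distinct words \emph{compatible} if they differ in at most one probe.

\begin{lem}\label{lem:mix}
For compatible words $z,z'$ there is a schedule $\Mix(z,z')$ that updates no light spin and acts as follows, for
every word $y$ and every $x$, up to error $e^{-E/3}$. It takes $\mu(\cdot\mid y,x)$ to $\mu(\cdot\mid\{z,z'\},x)$ if
$y\in\{z,z'\}$, and preserves $\mu(\cdot\mid y,x)$ otherwise.
\end{lem}

\begin{proof}
A \emph{move} is specified by two stations and at most one rail. It resamples the $O(\log D)$ variables on the two
root-to-leaf paths and that rail from $\pi$, conditioned on all other variables and on legality. A rail is determined
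by its partner and the pointer. So a move either does nothing or resamples between two legal states, one with the
pointer at each of the two stations.

A move can be implemented from any legal state with error $3e^{-8E}$, as follows. In the chain of
Lemma~\ref{lem:lift}(iii), kicking each of its variables once preserves their conditional law under $\pi$, and has all
transition probabilities at least $e^{-O(W\log D)}$. Hence $e^{O(W\log D)}$ repetitions bring us within $e^{-8E}$ of
that law. The accumulated error $\gamma e^{O(W\log D)}$ is at most $e^{-8E}$ by the choice of $C_4$. By
Lemma~\ref{lem:weights}(iii), illegal states have conditional probability at most $D^{O(1)}e^{-8.9E}\le e^{-8E}$.

Now consider the two \emph{tracks}
\begin{gather*}
\mathrm{home},\ (0,z_0,1),\ \ldots,\ (D-1,z_{D-1},1),\ \mathrm{hub},\\
\mathrm{home},\ (0,z'_0,2),\ \ldots,\ (D-1,z'_{D-1},2),\ \mathrm{hub}.
\end{gather*}
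Allow a move with no rail between any two consecutive stations of a track. For each $\ell$ with $z_\ell\ne z'_\ell$,
also allow two moves between $\mathrm{hub}$ and $(\ell,*)$, one with rail $r_\ell$ and one with rail $r'_\ell$. These
connect the values $(0,0)$, $(1,0)$ and $(1,1)$ of the rails. The schedule $\Mix(z,z')$ performs $\lceil e^{5E}\rceil$
moves, chosen independently and uniformly from these at most $6D$ moves.

Let $\mathcal K$ be the set of legal states reachable from $y$. The bits cannot change while the pointer travels along a
track. So the pointer can pass between home and the hub only when the bits spell $z$ or $z'$. At the hub, exactly the
bits on which $z$ and $z'$ differ can be changed. Hence the words in $\mathcal K$ are $z$ and $z'$ if $y\in\{z,z'\}$, and
$y$ alone otherwise.

Every other state of $\mathcal K$ differs, on two paths and at most one rail, from a word equal to or compatible with $y$.
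By Lemma~\ref{lem:weights}, its weight divided by $\pi(y,x)$ lies between $e^{-1.2E}$ and $e^{-0.8E}$. Also
$|\mathcal K|\le7D2^D$. So under $\pi(\cdot\mid\mathcal K,x)$, the states that are not words have total mass at most
$e^{-E/2}$, and every state has mass at least $e^{-1.5E}$.

The random move on $\mathcal K$ is irreducible and is an average of orthogonal projections for this law. The flow across
each of its edges is at least $e^{-1.5E}/(12D)\ge e^{-2E}$. Cheeger's inequality \cite{LP17} gives a spectral gap of at least
$e^{-4E}/2$, so the ideal chain ends within $e^{-E}$ of equilibrium. The total error is at most
$e^{-E/2}+e^{-E}+O(e^{-3E})\le e^{-E/3}$.
\end{proof}

The learner gains information whenever a light spin is updated. We therefore process many pairs of words between
consecutive light updates.

\begin{lem}\label{lem:matching}
Let $\mathcal M$ be a matching of compatible words, and write $\mathcal M(y)=y$ for unmatched $y$. Let $F$ be a set of light
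spins. There is a schedule that takes $\mu(\cdot\mid y,x_F)$ to within $\Lambda^{-20}$ of
$\mu(\cdot\mid\{y,\mathcal M(y)\},x_F)$, for every word $y$ and every $x_F$. It updates exactly the sites outside $F$, and updates
each light spin at most $m\Lambda^2$ times.
\end{lem}

\begin{proof}
Run $\Mix$ on every pair of $\mathcal M$ and then run $\Relax(F)$. Repeat this $\Lambda^2$ times.

Consider one repetition from $\mu(\cdot\mid y,x_F)$, with $y'=\mathcal M(y)\ne y$. Up to error $2^De^{-E/3}$, the first part
draws $x$ from $\pi(\cdot\mid y,x_F)$ and moves to $y'$ with probability $\pi(y',x)/(\pi(y,x)+\pi(y',x))$. Both outcomes have
probability at least $1/(1+\Lambda)$. Given the resulting word $y''$, the law is at most $2\Lambda^2\mu(\cdot\mid y'',x_F)$, by
Lemma~\ref{lem:weights}(ii). So $\Relax(F)$ restores $\mu(\cdot\mid y'',x_F)$ up to error $2\Lambda^2\gamma$.

The induced chain on $\{y,y'\}$ is reversible for $\pi(\cdot,x_F)$, because its flow is a sum of the symmetric terms
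$\pi(y,x)\pi(y',x)/(\pi(y,x)+\pi(y',x))$. Each step contracts total variation by $1-1/\Lambda$. The final error is at most
$\Lambda^2(2^De^{-E/3}+2\Lambda^2\gamma)+e^{-\Lambda}\le\Lambda^{-20}$. For unmatched $y$, each part preserves the law within the
same errors.
\end{proof}

\subsection{Writing and Reading by Countercurrent Exchange}

To \emph{apply} a matching to a particle means to resample its position within its pair, in proportion to the two weights.

\begin{lem}\label{lem:exchanger}
Let $z_1,\ldots,z_I$ be states of weight $1$, and let $z'_1,\ldots,z'_J$ be states of weight $\rho$. For $t=2,\ldots,I+J$, apply
the matching $\{(z_i,z'_j):i+j=t\}$. A particle that starts at $z_i$ ends at $z_{i+V}$ if $i+V\le I$, and at some $z'_j$ otherwise.
Here $V$ is negative binomial with mean $J\rho$ and variance $J\rho(1+\rho)$.
\end{lem}

\begin{proof}
The particle first takes part in the pair $(i,1)$. From a pair $(i,j)$ it goes to $z_i$ with probability $1/(1+\rho)$, and its next
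pair is $(i,j+1)$. Otherwise it goes to $z'_j$, and its next pair is $(i+1,j)$. It stops when the next pair does not exist. Let $V$
count the steps of the second kind before the $J$th step of the first kind, in an unending sequence of trials.
\end{proof}

\begin{proposition}\label{prop:transport}
There are nonempty sets of configurations $B,B'$ and a deterministic single-site schedule $\mathcal S$ with the following properties.
\begin{enumerate}
\item[(i)] $\mu(B')\le\mu(B)$, and $|\langle v,x\rangle|\le\xi$ on $B'$.
\item[(ii)] Started from $\mu(\cdot\mid B)$, the schedule ends in $B'$ with probability at least $1-e^{-cg}$.
\item[(iii)] It updates every site, and updates each light spin at most $\Lambda^{12}$ times.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M=\Lambda^6$. A \emph{history} of length $k$ is a possible value $\ba=(a_0,\ldots,a_{k-1})$ of the first $k$ group sums.
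For $k=0,\ldots,G+1$, we assign to the histories of length $k$ pairwise disjoint sets $U_\ba$ of $M$ words each. The words in
$U_\ba$ have the same probes, and probes $k,\ldots,G$ equal $1$. Put
\[
B_k=\{\text{the heavy state is a word in }U_{(a_0,\ldots,a_{k-1})}\},
\]
where the $a_j$ are the actual group sums of the configuration. Start with any admissible $U_\emptyset$.

Stage $k$ leads from $B_k$ to $B_{k+1}$ in two phases. Each phase runs the procedure of Lemma~\ref{lem:exchanger} for all histories
at once. Different histories use disjoint sets of words, so at each time the pairs form one matching. We implement that matching by
Lemma~\ref{lem:matching}, even if it is empty. A \emph{fresh} word is one not used before. In total we need
$O((g+1)^{G+1}\Lambda^9)$ words, so by the choice of $C_1$ there are enough for every setting of the probes.

\medskip\noindent\textbf{Writing group $k$.}
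Let $F$ consist of the groups before $k$. The history $\ba$ determines $p_k$. If $p_k=1$, put $U'_\ba=U_\ba$ and leave these words
unmatched. Otherwise, let $U'_\ba$ consist of $M$ fresh words whose probes are those of $U_\ba$ with probe $k$ set to $0$. Use
Lemma~\ref{lem:exchanger} with $I=J=M$ on the lists $U_\ba$ and $U'_\ba$.

By Lemma~\ref{lem:weights}(i), all these words have the same weight $\pi(\cdot,x_F)$, so $\rho=1$. Define $B'_k$ like $B_k$, with
$U'_\ba$ in place of $U_\ba$. Then $\mu(B'_k)=\mu(B_k)$. Under $\mu(\cdot\mid B_k)$ and given $x_F$, the word is uniform on $U_\ba$.
So the ideal phase fails to end in $B'_k$ with probability at most $\E(M-V)_+/M\le\sqrt{2/M}$.

Under $\mu(\cdot\mid B'_k)$, each spin of group $k$ has mean $p_kb+O(\kappa)$ given the word and all other light spins, by
Lemma~\ref{lem:weights}(ii). By Azuma's inequality, group $k\ge1$ obeys except with probability $2e^{-cg}$. It is not updated again in
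this schedule.

\medskip\noindent\textbf{Reading group $k$.}
Let $F$ consist of groups $0,\ldots,k$, and take $I=2\Lambda^9$ and $J=\Lambda^8$. For each history $\ba$ of length $k$, let
$z_1,\ldots,z_M$ list $U'_\ba$. Extend this list to $z_1,\ldots,z_I$ by fresh words with the same probes. Let $z'_1,\ldots,z'_J$ be
fresh words with probe $k$ flipped and the other probes unchanged.

When the frozen groups have sums $(\ba,a)$, the ratio $\rho(a)=\pi(z'_j,x_F)/\pi(z_i,x_F)$ does not depend on $i$ or $j$. By
Lemma~\ref{lem:weights}(ii), it lies in $[1/\Lambda,\Lambda]$, is monotone in $a$, and changes by a factor of at least $e^\eta$ between
consecutive values of $a$. Hence the numbers $J\rho(a)$ are at least $\eta\Lambda^7\ge M+1$ apart, and the sets
\[
U_{(\ba,a)}=\{z_{\lfloor J\rho(a)\rfloor+i}:1\le i\le M\}
\]
are disjoint. They define $B_{k+1}$. Weights do not depend on labels, so $\mu(B_{k+1})=\mu(B'_k)$. From $\mu(\cdot\mid B'_k)$ and given
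$x_F$, the ideal phase fails to end in $B_{k+1}$ with probability at most
\[
\frac{\E\big|V-\lfloor J\rho(a)\rfloor\big|}M\le\frac{\sqrt2\,\Lambda^5+1}{\Lambda^6}\le\frac2\Lambda.
\]

\medskip\noindent\textbf{Combining the phases.}
Each stage uses at most $3\Lambda^9$ matchings. So each implemented phase fails with probability at most $3/\Lambda$. Each light spin is
updated at most $3(G+1)m\Lambda^{11}\le\Lambda^{12}$ times. The first phase has $F=\emptyset$ and updates every site.

Put $B=B_0$ and $B'=B_{G+1}\cap\{|\langle v,x\rangle|\le\xi\}$, which gives (i). Run the schedule from $\mu$, so that the state has law
$\mu$ at all times. Suppose the run starts in $B$ and ends outside $B'$. By Lemma~\ref{lem:feedback}, either some phase starts in its
source set and misses its target, or some reading phase with $k\ge1$ starts in $B'_k$ with group $k$ not obeying. All source sets have
measure $\mu(B)$. So these events have total probability at most $(G+1)(6/\Lambda+2e^{-cg})\mu(B)$, which gives (ii) with a smaller $c$.

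By averaging, some fixed outcome of the schedule's randomness satisfies the same bound. Finally, replace each block update of a cluster by
many sweeps of that cluster. Repeated sweeps converge to the block update, so the additional error can be made arbitrarily small. No light
updates are added.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Let $P$ be the transition operator of $\mathcal S$ on $L^2(\mu)$, and let $\delta=e^{-cg}$ be the error in
Proposition~\ref{prop:transport}. Then $\langle\mathbf1_B,P\mathbf1_{B'}\rangle\ge(1-\delta)\mu(B)$. By Cauchy--Schwarz,
\[
\|P\mathbf1_{B'}\|^2\ge(1-\delta)^2\mu(B)\ge(1-\delta)^2\mu(B').
\]
Let one round be $\mathcal S$ in reverse order followed by $\mathcal S$. Its operator is $P^*P$. Let $\Pi$ be multiplication by
$\mathbf1_{B'}$, and put $\mathcal T=\Pi P^*P\,\Pi$ and $\phi=\mathbf1_{B'}/\sqrt{\mu(B')}$. Started from $\mu(\cdot\mid B')$, the chain is in
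$B'$ at the end of each of $R$ rounds with probability $\langle\phi,\mathcal T^R\phi\rangle$. Since $\mathcal T$ is positive semidefinite,
Jensen's inequality for the spectral measure of $\phi$ gives
\[
\langle\phi,\mathcal T^R\phi\rangle\ge\langle\phi,\mathcal T\phi\rangle^R\ge(1-\delta)^{2R}.
\]
So for every $R$ we have a cloak with $\alpha=(1-\delta)^{2R}$ and $T=2R\Lambda^{12}$. As $\xi=\Lambda^{-16}$, it satisfies
$\alpha^2e^{-2\xi T}\ge\exp(-Re^{-c'g})$ for some $c'>0$.

Take $g=\lfloor c''\sqrt d\rfloor$ with $c''$ small. Then $2N\le n$, and the degree $O(m)+40g^2+1$ in Lemma~\ref{lem:reduction} is at most $d$.
That lemma gives $R^*(n,d,\infty)>R$ whenever
\[
R\le e^{c'g}\log\big(\lfloor n/2N\rfloor/0.9\big).
\]
The logarithm is at least $0.1$ always, and at least $\frac12\log n$ if $n\ge N^3$. Hence it is at least $c\log n/\log N$. Since
$\log N=O(\log g)$, the theorem follows.
\end{proof}

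The bounds on $R^*(n,n,\infty)$ in Theorem~\ref{thm:main} follow by taking $d=\lfloor n/\log^5n\rfloor$ in Theorem~\ref{thm:long} and $d=n$ in
Theorem~\ref{thm:upper}(c).

\section{Conclusions and Open Questions}

Question~\ref{q:main} has a sharp answer. Up to width $1$, it is enough that every site keeps being updated. At any larger width, some balance
condition on the schedule is necessary for learning in logarithmically many rounds. Three questions remain.

\begin{question}
Can a schedule hide an edge when the chain starts from $\mu$, or from the uniform distribution?
\end{question}
As in \cite{GM23}, we allow any initial configuration, and both of our controllers start far from equilibrium.

\begin{question}
What is the dependence of $R^*(n,n,K)$ on $K$ when $K$ is polynomial in $n$?
\end{question}
Theorem~\ref{thm:load} places it between $n$ and $nK$, up to logarithms. Theorem~\ref{thm:long} shows that some dependence on $K$ is eventually
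necessary.

\begin{question}
Can $e^{O(\sqrt d)}\log n$ rounds be achieved without searching over all supports of size $d$?
\end{question}

\appendix
\section{Deferred Proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Call cluster $u$ \emph{good} if $\big||\bar\sigma_u|-m_*\big|\le\kappa$, and call a configuration good if all its clusters are. Given all spins
outside cluster $u$, its law is the Curie--Weiss law tilted by a factor $e^{O(W)}$. Under the Curie--Weiss law, the average equals $t$ with
probability at most $m^{O(1)}e^{m(\psi(t)-\psi(m_*))}$. Here $\psi(t)$ is $\beta t^2/2$ plus the entropy of a sign with mean $t$. The function $\psi$
is maximized only at $\pm m_*$, where $\psi''=\beta-1/(1-m_*^2)<0$.

So, given its sign and all outside spins, a cluster is bad with probability at most $m^{O(1)}e^{O(W)-4c\kappa^2m}$, for some $c>0$. Let
$\gamma=e^{-c\kappa^2m}$. For small $c_0$, condition \eqref{eq:params} makes this probability at most $\gamma^2/N$. Hence
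\begin{equation}\label{eq:good}
\mu(\text{bad}\mid s,x)\le\gamma^2\qquad\text{for all }s,x.
\end{equation}
Condition \eqref{eq:params} also gives $\kappa\ge N^{-1/2}$, and makes each factor $N^{O(1)}e^{O(W)}$ below at most $1/\gamma$.

(i) Negating cluster $u$ is a bijection from the good configurations with values $(s,x)$ to those with values $(s^u,x)$. It changes the Hamiltonian by
$Q(s^u,x)-Q(s,x)+O(\kappa W)$. Flipping a light spin is handled in the same way, with error $O(\kappa)$. By \eqref{eq:good}, bad configurations change each
weight by a factor $1+O(\gamma^2)$, which these errors absorb.

(ii) Kill the chain when a sign $s_u$ changes. Since each update preserves $\mu(\cdot\mid x_F)$, the surviving part of the law started from $\nu'$ is at most
$M\nu$ at all times. One single-site update cannot change the sign of a good cluster. There are at most $Nm$ updates, so by \eqref{eq:good} the chain meets a
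bad configuration with probability at most $M(Nm+1)\gamma^2$. For the same reason, a second chain started from $\nu$ ends within $(Nm+1)\gamma^2$ of $\nu$.

Couple the updates of the two chains optimally. While both are good, the local field at a site of cluster $u$ is $\beta m_*s_u+O(\kappa)$ in both. The derivative
of $\tanh$ between the two fields is $1-m_*^2+O(\kappa)$, and the site has width $\beta+O(\kappa)$. The product of these numbers is at most $1-c'$ for a constant
$c'\in(0,3/4]$. At a light spin the corresponding product is at most $1/4$.

Let $p_l$ be the probability that the chains disagree at $l$ and have both been good so far. An update of $l$ sets $p_l$ to at most $(1-c')\max_kp_k$, and increases
no other $p_k$. After $m$ sweeps we have $\sum_lp_l\le N(1-c')^m\le N\gamma^2$. The total error is at most $MN^{O(1)}\gamma^2\le M\gamma$.

(iii) Let $q$ be the probability that the block update, started from $\mu(\cdot\mid s,x)$, changes the sign of cluster $u$. Reversibility of the block update gives
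$\pi(s,x)q_u(s,x)=\pi(s^u,x)q_u(s^u,x)$. Put $\Delta=Q(s^u,x)-Q(s,x)=O(W)$. When the other clusters are good, the bijection in (i) shows that the conditional odds of a
change are $e^{\Delta+O(\kappa W)}$. Both outcomes then have probability at least $e^{-O(W)}$. The exceptional probability $\gamma^2$ is therefore absorbed, and
$\log(q/(1-q))=\Delta+O(\kappa W)$.

Before the block update the law is at most $\mu(\cdot\mid x)/\pi(s\mid x)$, and so it is afterwards. Conditioned on the new signs $s'\in\{s,s^u\}$, it is thus at most
$e^{O(W)}\mu(\cdot\mid s',x)$. By the bound proved in (ii), relaxation brings it within $e^{O(W)}N^{O(1)}\gamma^2\le\gamma$ of $\mu(\cdot\mid s',x)$.
\end{proof}

\end{document}
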